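\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs,float}
\usepackage{algorithm,algorithmic}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\MM}{\mathcal M}
\newcommand{\KK}{\mathcal K}
\newcommand{\GG}{\mathcal G}
\newcommand{\eps}{\epsilon}
\newcommand{\bx}{\mathbf x}
\newcommand{\bu}{\mathbf u}
\newcommand{\bh}{\mathbf h}
\newcommand{\bX}{\mathbf X}
\newcommand{\bY}{\mathbf Y}
\newcommand{\bZ}{\mathbf Z}
\newcommand{\bG}{\mathbf G}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\prox}{prox}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
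\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Curvature and the price of convexity in manifold denoising}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that $N$ points of an unknown $d$-dimensional manifold in $\R^n$, of volume $V$ and reach $\tau$, are observed in Gaussian noise of level $\sigma$. We show that one Euclidean projection, onto a convex set depending only on $n$, $N$ and $\sigma$, recovers them with mean squared error $O(\sigma^2(d+\log_+(V/\omega_d\tau^d)))$. The required sample size is nearly linear in $n$ and polynomial in $1/\sigma$. We then determine what convexity costs, uniformly in the ambient dimension. Bounded curvature is the threshold. On $C^{1,1}$ manifolds, convex penalties attain the squared error $\sigma^2$ of unrestricted estimators. On $C^\beta$ manifolds with $1\le\beta<2$, the optimal worst-case error of convex penalties, and of all nonexpansive maps, has order $d(2-\beta)\sigma^2\log(1/\sigma)$, even when the manifold is known. Projection onto the convex hull of the manifold is polynomially worse, with exact order $\sigma^{2-d/(d+\beta)}$. The main step is a dimension-free estimate for the cells of the optimal transport from a Gaussian to an arbitrary finitely supported measure on a curved set.
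\end{abstract}

\section{Introduction}

Convex penalties are the standard way to exploit low-dimensional structure in noisy data. The $\ell_1$ norm finds an unknown set of coordinates, and the nuclear norm finds an unknown subspace. The resulting estimators have no spurious local minima, and they are nonexpansive, that is, $1$-Lipschitz functions of the data. It is natural to ask whether an unknown \emph{manifold} can be treated in the same way.

Formally, let $X_1,\dots,X_N$ be arbitrary points of a compact subset $\MM$ of the unit ball of $\R^n$. We are given $\sigma>0$ and
\[
 Y_i=X_i+\sigma Z_i,\qquad 1\le i\le N,
\]
where the $Z_i$ are independent standard Gaussian vectors. The observations have squared error $n\sigma^2$. If $\MM$ is $d$-dimensional, one hopes to reduce this to about $d\sigma^2$.

Fefferman, Gangopadhyay, Lassas, Marty and Narayanan \cite{FGLMN} proposed a convex approach: reduce the dimension, estimate the convex hull of the manifold, and project each observation onto it. They assume that the $X_i$ are sampled from a measure $\mu$ with support $\MM$ satisfying the lower-mass condition
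\begin{equation}\label{eq:mass}
 \mu(B(x,\eps))>c_\MM\omega_d\eps^d\qquad(x\in\MM,\ 0<\eps\le2),
\end{equation}
where $\omega_d$ is the volume of the unit ball of $\R^d$. Their bound on the squared error is free of $n$, but it has order $\sigma$ rather than $\sigma^2$. Their sample bound for estimating the hull to accuracy $\delta$ is exponential in $(\sigma/\delta)^2$. They leave sharp lower bounds open.

Our approach relaxes the noise instead of the manifold. It has two stages.
\begin{enumerate}
\item \textbf{A convex set of plausible noise arrays.} We list linear inequalities that $N$ Gaussian vectors satisfy however they are divided into groups. These inequalities come from optimal transport and do not involve $\MM$.
\item \textbf{One projection.} We project the whole array $(Y_1,\dots,Y_N)$ onto the set they define, and subtract the result from the data.
\end{enumerate}

The first contribution of this paper is that this estimator has squared error $O(\sigma^2)$ on every closed manifold of positive reach, with a constant that is independent of $n$. It needs no geometric input, no exposedness assumption, and no assumption on how the $X_i$ are distributed. The second contribution is a set of matching bounds showing that bounded curvature is what convex methods require. Below $C^{1,1}$, every nonexpansive denoiser loses a logarithm in the worst case, and our estimator loses no more. We also find the exact rate of projection onto the convex hull, and we apply the results to the Cryo-electron microscopy model of \cite{FGLMN}.

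To put this in context, manifold fitting \cite{Genovese,FILN,FILNlarge} and empirical Bayes methods \cite{Saha} also lead to denoisers, but in general these are not nonexpansive. The error of a given convex penalty is well understood \cite{CJ,Chatterjee,OH}. The choice of a penalty for a known model has been studied through atomic norms \cite{CRPW} and through various optimality criteria \cite{Leong,TGV}. Barriers to convex penalties in regression with product priors appear in \cite{CM}, and weakly convex penalties are used in imaging to improve on convex ones \cite{Goujon}. Points of a known manifold can be recovered from few random measurements by nonconvex search \cite{EW}; our results give convex programs for this task as well. We are not aware of an earlier convex penalty with dimension-free error $O(\sigma^2)$ on all manifolds of positive reach, even when the manifold is known.

Several ingredients have appeared elsewhere. The functional $W$ below is the maximal correlation functional of \cite{EGH}. For $n=1$ it is a close relative of the SLOPE penalty \cite{SLOPE}, and our Algorithm~2 is a projection in the convex order, as studied in \cite{GJ}. Lemma~\ref{lem:compare} adapts Rioul's transport proof of the entropy power inequality \cite{Rioul}. The threshold at two derivatives is related in spirit to Alberti's theorem that singular sets of convex functions are $C^2$-rectifiable \cite{Alberti}. The exponent for the convex hull is the one suggested by the entropy estimates of \cite{BP,SX}.

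We measure the complexity of $\MM$ by counting graphs that cover it. This allows boundaries, self-intersections and pieces of very different sizes.

\begin{definition}\label{def:patch}
Let $1\le\beta\le2$ and $d\ge1$. A \emph{patch} of dimension $d$, order $\beta$ and radius $r$ is a set $\{x_0+t+g(t):t\in T,\ |t|\le r\}$, where $T\subseteq\R^n$ is a $d$-dimensional subspace and $g:\{t\in T:|t|\le2r\}\to T^\perp$ is a $C^1$ map with
\[
 \|Dg(t)\|\le1,\qquad \|Dg(t)-Dg(t')\|\le2\,(|t-t'|/r)^{\beta-1}.
\]
The class $\GG_\beta(d,J)$ consists of the compact subsets of the unit ball of any $\R^n$ that are covered by $J$ such patches of radii at most $1$. Finally, $H_\eps(\MM)$ is the least value of $d+\log J$ for which $\MM$ lies within distance $\eps$ of a union of $J$ patches of dimension $d$ and order $2$.
\end{definition}

A patch of order $\beta$ is also a patch of every smaller order.

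\subsection{Preliminaries}

The letters $c,C$ denote positive absolute constants; subscripts indicate further dependence. We write $\gamma$ for the standard Gaussian measure, $Z$ for a vector with law $\gamma$, and $P_K$ for projection onto a closed convex set $K$. The map $\prox_\phi$ sends $y$ to the minimizer of $\frac12|x-y|^2+\phi(x)$. For closed proper convex $\phi$, both $\prox_\phi$ and $I-\prox_\phi$ are nonexpansive. Arrays $\bx=(x_1,\dots,x_N)$ of vectors in $\R^n$ carry the inner product $\ip{\bx}{\bu}=\frac1N\sum_i\ip{x_i}{u_i}$ and its norm $\|\bx\|$.

We use Gaussian concentration, the Gaussian Poincar\'e inequality and the Sudakov--Fernique inequality freely, together with four further results.

\begin{itemize}
\item[(T1)] For a finite set $S\subset\R^n$, $b\in\R^S$ and $x\in S$, define the \emph{cell}
\[
 L_x(b)=\{z:\ b_{x'}\ge b_x+\ip{z}{x'-x}\ \text{ for all }x'\in S\}.
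\]
If $\nu=\sum_{x\in S}w_x\delta_x$ is a probability measure with all $w_x>0$, there is a unique system of cells $L_x=L_x(b)$ with $\gamma(L_x)=w_x$. Setting $X=x$ when $G\in L_x$ maximizes $\E\ip GX$ among couplings of $G\sim\gamma$ and $X\sim\nu$ \cite{AHA,Brenier}.

\item[(T2)] If $L$ is closed and convex and $\gamma(L)>0$, there is a $1$-Lipschitz map $F:\R^n\to L$, the gradient of a convex function, that pushes $\gamma$ to $\gamma(\cdot\mid L)$ \cite{Caffarelli}. Almost everywhere,
\begin{equation}\label{eq:MA}
 \log\det DF(z)=\log\gamma(L)+\tfrac12\bigl(|F(z)|^2-|z|^2\bigr)
\end{equation}
\cite{McCann}. Moreover $\E|F(Z)-Z|^2\le2\log(1/\gamma(L))$ \cite{Talagrand}.

\item[(T3)] If $\Omega$ is a set of unit vectors and $A$ is a standard Gaussian matrix with $m$ rows, then $\inf_{h\in\Omega}|Ah|\ge\sqrt{m-1}-\E\sup_{h\in\Omega}\ip Zh-s$ with probability at least $1-e^{-s^2/2}$ \cite{Gordon,CRPW}.

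\item[(T4)] Origin-symmetric closed convex sets satisfy $\gamma(A\cap A')\ge\gamma(A)\gamma(A')$ \cite{Royen}.
\end{itemize}

\medskip
\noindent\textbf{Preview of the Main Result.}

The precise statements are in Section~\ref{sec:main}. The error splits into three parts, and the second is the one that persists as $N\to\infty$.

\medskip
\noindent\textbf{Main Theorem} (informal):\\
For every $0<\eps\le1$, with probability at least $1-4/N$, Algorithm~1 satisfies
\[
 \|\widehat\bX-\bX\|\le
 \underbrace{2\eps}_{\text{Resolution}}
 +\underbrace{C\sigma\sqrt{H_\eps(\MM)}}_{\text{Residual noise}}
 +\underbrace{5\sqrt\sigma\left(\frac{n\,N_C(\eps,\MM)\log(eN)}{N}\right)^{1/4}}_{\text{Cost of not knowing }\MM}.
\]
For a known $\MM$, fixed $d$ and fixed $J\ge(Cd)^d$, the worst-case squared errors over $\GG_\beta(d,J)$ have the following orders as $\sigma\to0$.
\begin{center}
\begin{tabular}{lcc}
\toprule
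 & $\beta=2$ & $1\le\beta<2$\\
\midrule
Projection onto $\conv\MM$ & $\sigma^{2-d/(d+2)}$ & $\sigma^{2-d/(d+\beta)}$\\
Best convex penalty, or best nonexpansive map & $(d+\log J)\sigma^2$ & $d(2-\beta)\sigma^2\log(1/\sigma)$\\
Best unrestricted estimator & $O(\sigma^2)$ & $O(\sigma^2)$\\
\bottomrule
\end{tabular}
\end{center}
Given polynomially many samples, Algorithm~1 attains the middle row without knowing $\MM$, $d$, $J$ or $\beta$.

\begin{table}[H]
\centering\small
\caption{Principal notation.}
\begin{tabular}{ll}
\toprule
\textbf{Symbol} & \textbf{Meaning}\\
\midrule
$\bX,\bY,\bZ$ & Arrays of clean points, observations and standard noise vectors\\
$N_C(\eps,\MM)$ & Least size of an $\eps$-net of $\MM$ with centers in $\MM$\\
$H_\eps(\MM)$ & Patch complexity, Definition~\ref{def:patch}\\
$\nu_\bx$, $k(\bx)$ & Empirical measure of $\bx$, and its number of atoms\\
$W$, $\KK$, $\Phi$ & Maximal correlation, noise set, and support function of $\KK$\\
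$L_x$, $F_x$ & Cell of the atom $x$, and the map (T2) onto it\\
$\Delta(\nu)$ & Transport dimension, equation \eqref{eq:Delta}\\
\bottomrule
\end{tabular}
\end{table}

\section{Algorithm}

\subsection{Algorithm $\mathrm{Denoise}(Y_1,\dots,Y_N)$}

For an array $\bx$, let
\[
 W(\bx)=\max\E\ip{G}{x_I},
\]
where the maximum runs over couplings of $G\sim\gamma$ with a uniform index $I\in\{1,\dots,N\}$. Thus $W(\bx)$ is the maximal correlation in (T1) for the measure $\nu_\bx$. It is a maximum of linear forms $\ip\bu\bx$, where $u_i=\E[G\mid I=i]$ and $\|\bu\|\le\sqrt n$. Hence $W$ is convex, positively homogeneous and $\sqrt n$-Lipschitz. It is also even and nonnegative. Define
\[
 \eta_k=6\sqrt{\frac{nk\log(eN)}{N}},\qquad
 \KK=\bigl\{\bu:\ \ip\bu\bx\le W(\bx)+\eta_{k(\bx)}\|\bx\|\ \text{ for every array }\bx\bigr\}.
\]

\begin{algorithm}[H]
\caption{$\mathrm{Denoise}(Y_1,\dots,Y_N)$}
\begin{algorithmic}[1]
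\STATE Compute the projection $P_{\sigma\KK}(\bY)$.
\RETURN $\widehat\bX=\bY-P_{\sigma\KK}(\bY)$
\end{algorithmic}
\end{algorithm}

The set $\KK$ is a symmetric convex body, so $\Phi(\bx)=\max_{\bu\in\KK}\ip\bu\bx$ is a norm. By Moreau's decomposition, $\widehat\bX$ minimizes $\frac12\|\bx-\bY\|^2+\sigma\Phi(\bx)$. The norm $\Phi$ plays for manifolds the role that the nuclear norm plays for subspaces.

\subsection{Algorithm $\mathrm{Denoise}_0(Y_1,\dots,Y_N)$}

We do not have a polynomial-time method for projecting onto $\KK$. Omitting the terms $\eta_k$ gives a smaller set $\KK_0$, whose support function is $W$. The resulting estimator needs more samples but is efficiently computable.

\begin{algorithm}[H]
\caption{$\mathrm{Denoise}_0(Y_1,\dots,Y_N)$}
\begin{algorithmic}[1]
\STATE Minimize, over arrays $\bx$ and $b\in\R^N$, the convex function
\[
 \tfrac12\|\bx-\bY\|^2+\sigma\,\E\max_i\bigl(\ip{Z}{x_i}-b_i\bigr)+\frac\sigma N\sum_ib_i.
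\]
\RETURN the minimizing array $\widehat\bX^0$
\end{algorithmic}
\end{algorithm}

By (T1), the minimum over $b$ of the last two terms is $\sigma W(\bx)$, so $\widehat\bX^0=\bY-P_{\sigma\KK_0}(\bY)$. The minimizer has $\|\bx\|\le\|\bY\|$. Every cell has mass at least $1/N$, so we may also impose $b_1=0$ and $|b_i|\le|x_i-x_1|\sqrt{2\log N}\le\|\bY\|\sqrt{8N\log N}$. One Gaussian vector gives an unbiased subgradient. Projected stochastic subgradient descent \cite{NJLS} therefore finds $\widehat\bX^0$ to expected accuracy $\eps$ in time polynomial in $N$, $n$, $\|\bY\|/\eps$ and $\sigma/\eps$.

\subsection{Extent of noise reduction}

Let $\nu=\sum w_x\delta_x$ be a finitely supported probability measure. Let $L_x$ be its cells, and let $F_x$ be the corresponding maps from (T2). We call
\begin{equation}\label{eq:Delta}
 \Delta(\nu)=\sum_xw_x\,\E|F_x(Z)-Z|^2
\end{equation}
the \emph{transport dimension} of $\nu$. It is the cost of turning noise that is independent of the signal into noise that is maximally correlated with it. Section~\ref{sec:correct} bounds the squared error of both algorithms by essentially $\sigma^2\Delta$.

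The measures $\gamma(\cdot\mid L_x)$ average to $\gamma$, so $\sum w_x\E|F_x(Z)|^2=n$. Gaussian integration by parts then gives
\begin{equation}\label{eq:trace}
 \Delta(\nu)=2\sum_xw_x\,\E\tr\bigl(I-DF_x(Z)\bigr).
\end{equation}
By (T2), a measure with $k$ atoms has $\Delta(\nu)\le2\log k$. This bound diverges along finer and finer nets of a manifold. Section~\ref{sec:curv} shows that under bounded curvature $\Delta$ itself does not.

\section{Epicycles}\label{sec:epi}

We first describe an example that shows why curvature matters. Fix $3/2\le\beta<2$, and let $q$ be the least even integer with $q^{2-\beta}\ge2$. Then $q\ge4$ and $\log q\le2/(2-\beta)$. Put $a=1/(2\sqrt d)$ and $a_l=aq^{-\beta l}$. For $k\ge0$, consider the closed curve
\[
 \Gamma(t)=\sum_{l=0}^ka_lu_l(t)\in\mathbb C^{k+1},\qquad t\in\R/2\pi\mathbb Z,
\]
where $u_l(t)$ has $l$th coordinate $\exp(\mathrm iq^lt)$ and all other coordinates zero. Let $\mathbb T_k$ be the product of $d$ copies of this curve. It is an embedded torus in the unit ball of $\R^n$, with $n=2d(k+1)$. Let $\mu_k$ be its law under uniform parameters.

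\begin{lemma}\label{lem:torus}
For every $k$, the torus $\mathbb T_k$ belongs to $\GG_\beta(d,J)$ when $J\ge(Cd)^d$.
\end{lemma}

\begin{proof}
Rescale so that $a=1$. Near $t_0$, use the linear coordinate $s=\ip{\Gamma(t)}{u_0'(t_0)}=\sin(t-t_0)$. For $|s|\le1/2$ the arc is the graph of a function $g$ with
\[
 |g'|^2\le\frac43\Bigl(\frac14+\sum_{l\ge1}q^{-2(\beta-1)l}\Bigr)\le1.
\]
Since $q^{2-\beta}\ge2$ and $q^{\beta-1}\ge2$, summing two geometric series gives
\[
 |\Gamma'(t)-\Gamma'(t')|\le\sum_lq^{(1-\beta)l}\min(2,q^l|t-t'|)\le6|t-t'|^{\beta-1}.
\]
So $g'$ is $(\beta-1)$-H\"older with an absolute constant. A product of $d$ such arcs is a graph with block-diagonal derivative, which obeys the same bounds. As $\beta-1\ge1/2$, the image of every parameter ball of a small absolute radius lies in a patch. At most $(Cd)^d$ such balls cover the parameter torus.
\end{proof}

The next lemma turns an exchangeable pair into a lower bound on one component of the error.

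\begin{lemma}\label{lem:pair}
Let $(X,v)$ and $(X',v')$ be an exchangeable pair of bounded random elements of $\R^n\times\R^n$, independent of $Z$, with $|v|=1$. Let $w$ be a positive constant multiple of
\[
 \E\bigl[(X-\sigma v)-(X'-\sigma v')\mid X,v\bigr],
\]
and suppose that $\ip vw=1$. Then every nonexpansive $f:\R^n\to\R^n$ satisfies
\[
 \E\ip{f(X+\sigma Z)-X}{w}^2\ge\sigma^2/e.
\]
\end{lemma}

\begin{proof}
Put $y=X+\sigma(Z-v)$ and $y'=X'+\sigma(Z-v')$. The map $p=I-f$ is monotone, so exchangeability gives
\[
 0\le\E\ip{p(y)-p(y')}{y-y'}=2\,\E\ip{p(y)}{y-y'}.
\]
Conditioning on $(X,v,Z)$ yields $\E\ip{p(y)}w\ge0$. Since $p(y)=X-f(y)+\sigma(Z-v)$, this says that $\E\ip{X-f(y)}w\ge\sigma$. Given $(X,v)$, the density of $Z-v$ with respect to $\gamma$ has second moment $e$. A change of measure and the Cauchy--Schwarz inequality finish the proof.
\end{proof}

\begin{proposition}\label{prop:epi}
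If $2\sigma\le a_k$ and $X\sim\mu_k$, then every nonexpansive $f$ satisfies
\[
 \E|f(X+\sigma Z)-X|^2\ge\frac{d(k+1)\sigma^2}{100}=\frac{n\sigma^2}{200}.
\]
\end{proposition}

\begin{proof}
Fix one of the $d$ factors, with parameter $t$, and a level $j\le k$. Obtain $X'$ by replacing $t$ with $t'=t\pm\pi q^{-j}$, with a uniform random sign. Take $v=u_j(t)$ and $v'=u_j(t')$ in this factor. We have $\E[u_l(t')\mid t]=\cos(\pi q^{l-j})u_l(t)$, and the cosine equals $1$ for $l>j$. The conditional expectation in Lemma~\ref{lem:pair} is therefore
\[
 2(a_j-\sigma)u_j(t)+\sum_{l<j}\bigl(1-\cos(\pi q^{l-j})\bigr)a_lu_l(t).
\]
Dividing by $2(a_j-\sigma)\ge a_j$ gives
\[
 w_j=u_j(t)+\sum_{l<j}\theta_{jl}u_l(t),\qquad
 0\le\theta_{jl}\le\frac{\pi^2}{2}q^{-(2-\beta)(j-l)}\le5\cdot2^{-(j-l)}.
\]
The vectors $u_l(t)$ are orthonormal, and the matrix expressing the $w_j$ in terms of them has row and column sums at most $6$. Different factors are orthogonal. Hence $\sum\ip h{w_j}^2\le36|h|^2$ for every $h\in\R^n$, where the sum runs over all factors and levels. Add the $d(k+1)$ inequalities of Lemma~\ref{lem:pair}, and use $36e<100$.
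\end{proof}

On this torus, no nonexpansive map improves on the raw observation by more than a constant factor.

\begin{remark}\label{rem:reach}
By conditioning, the proposition also applies to any procedure for i.i.d.\ samples in which $\widehat X_i$ is a nonexpansive function of $Y_i$ when the other data are fixed.

Take $\beta=3/2$. The measures $\mu_k$ satisfy \eqref{eq:mass} uniformly in $k$, because the parametrizations are uniformly Lipschitz. Also $|\Gamma''|\le Ca2^k$, and $|\Gamma(t)-\Gamma(t')|\ge2a|t-t'|/\pi$ for $|t-t'|\le\pi$. Federer's formula $\tau^{-1}=\sup2\dist(x'-x,T_x)/|x'-x|^2$ \cite[Theorem 4.18]{Federer}, in which $T_x$ is the tangent space, gives $\tau\ge ca2^{-k}$. The volume is at most $(Ca)^d$. For $k\ge\log(ed)$, the lower bound is thus at least $c\sigma^2(d+\log_+(V/\omega_d\tau^d))$.
\end{remark}

\section{Estimating the transport dimension from curvature}\label{sec:curv}

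This section proves the central estimate of the paper.

\begin{theorem}\label{thm:curv}
If a finitely supported probability measure $\nu$ is carried by a union of $J$ patches of dimension $d$ and order $2$, then
\[
 \Delta(\nu)\le C(d+\log J).
\]
\end{theorem}

The bound does not depend on $n$, on the number of atoms, on their weights, or on the radii of the patches. The proof has three steps. We first show that, on one patch, the cells have little boundary facing the normal directions. This gives a first-moment bound on average over the cells. A separation argument then gives another system of cells for which the bound holds at every point. Finally, we compare the cells of $\nu$ with these auxiliary systems.

\begin{lemma}\label{lem:patch}
Let $\nu=\sum_{x\in S}w_x\delta_x$ be carried by one patch of dimension $d$ and order $2$. Its cells satisfy
\[
 \sum_xw_x\,\E\dist(Z,L_x)\le(4+3\sqrt2)\sqrt d.
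\]
\end{lemma}

\begin{proof}
Write $x=x_0+t_x+g(t_x)$, and let $T_x=\{v+Dg(t_x)v:v\in T\}$. Taylor's formula gives
\begin{equation}\label{eq:taylor}
 \dist(x'-x,T_x)\le|t_{x'}-t_x|^2/r.
\end{equation}
The cells are polyhedra that tile $\R^n$. Up to sets of zero surface measure, $\partial L_x$ is the disjoint union of the faces $L_x\cap L_{x'}$, with outward normals $(x'-x)/|x'-x|$. For $x\ne x'$, let $c_{xx'}=c_{x'x}$ be the Gaussian surface measure of this face divided by $|x'-x|$. For a bounded $C^1$ vector field $H$ with bounded derivative, the divergence theorem gives
\begin{equation}\label{eq:div}
 \int_{L_x}\bigl(\operatorname{div}H-\ip zH\bigr)\,d\gamma=\sum_{x'\ne x}c_{xx'}\ip{\overline H_{xx'}}{x'-x},
\end{equation}
where $\overline H_{xx'}$ is the Gaussian average of $H$ over the face.

Apply \eqref{eq:div} to the constant field $t_x\in T$, and sum over $x$. By the symmetry of $c_{xx'}$,
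\[
 \frac12\sum_{x\ne x'}c_{xx'}|t_x-t_{x'}|^2=\sum_x\int_{L_x}\ip z{t_x}\,d\gamma\le r\,\E|P_TZ|\le r\sqrt d.
\]
Together with \eqref{eq:taylor}, this gives
\begin{equation}\label{eq:perimeter}
 \sum_{x\ne x'}c_{xx'}\dist(x'-x,T_x)\le2\sqrt d.
\end{equation}

Now fix $x$, and write $z=z^\top+z^\perp$ for the decomposition along $T_x$ and $T_x^\perp$. Let $\psi$ be a smooth $1$-Lipschitz function with bounded derivatives, and run the Ornstein--Uhlenbeck semigroup in the normal directions:
\[
 \psi_s(z)=\E\,\psi\bigl(z^\top+e^{-s}z^\perp+\sqrt{1-e^{-2s}}\,Z^\perp\bigr).
\]
The field $H_s=(\nabla\psi_s)^\perp$ satisfies $|H_s|\le e^{-s}$ and $\partial_s\psi_s=\operatorname{div}H_s-\ip z{H_s}$. Integrating \eqref{eq:div} over $s$ gives
\[
 \int_{L_x}(\psi_\infty-\psi)\,d\gamma\le\sum_{x'\ne x}c_{xx'}\dist(x'-x,T_x).
\]
By mollification this also holds for $\psi=\dist(\cdot,L_x)$. That function vanishes on $L_x$, and $\psi_\infty(z)\ge\E\psi(Z)-|z^\top|-\sqrt d$. Summing over $x$ and using \eqref{eq:perimeter}, we obtain
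\[
 \sum_xw_x\,\E\dist(Z,L_x)\le3\sqrt d+\E\max_x|P_{T_x}Z|.
\]

A unit vector of $T_x$ has the form $v+Dg(t_x)v$ with $|v|\le1$. Therefore
\[
 \max_x|P_{T_x}Z|\le|P_TZ|+\sup_{|t|\le r,\ |v|\le1}\ip Z{Dg(t)v}.
\]
Since $|Dg(t)v-Dg(t')v'|^2\le8|t-t'|^2/r^2+2|v-v'|^2$, the Sudakov--Fernique inequality bounds the expected supremum by $3\sqrt2\sqrt d$. The lemma follows.
\end{proof}

\begin{lemma}\label{lem:minimax}
Let $S$ be finite and $p\in\{1,2\}$. Suppose that the cells of every probability measure with support $S$ satisfy $\sum w_x\E\dist(Z,L_x)^p\le K$. Then for every $K'>K$ there is $b\in\R^S$ such that
\[
 \E\dist(Z,L_x(b))^p\le K'\qquad\text{for all }x\in S.
\]
\end{lemma}

\begin{proof}
The inequalities defining $L_x(b)$ are jointly linear in $(z,b)$. So $\rho_x(b)=\E\dist(Z,L_x(b))^p$ is a convex function of $b$ with values in $[0,\infty]$. The set of vectors in $\R^S$ that dominate some $\rho(b)$ coordinatewise is nonempty, convex and upward closed. If it omits $(K',\dots,K')$, separation gives a probability vector $w$ with $\sum w_x\rho_x(b)\ge K'$ for all $b$. Apply the hypothesis to the weights $(1-\delta)w_x+\delta/|S|$. It gives $(1-\delta)K'\le K$, which is false for small $\delta>0$.
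\end{proof}

\begin{lemma}\label{lem:compare}
Let $\nu=\sum_{x\in S}w_x\delta_x$, and partition $S$ into $J$ classes. Let $A_x$, $x\in S$, be nonempty closed convex sets. Suppose that $\ip{p-p'}{x-x'}\ge0$ whenever $x,x'$ lie in the same class, $p\in A_x$ and $p'\in A_{x'}$. Then
\[
 \Delta(\nu)\le12\log J+48\sum_xw_x\,\E\dist(Z,A_x)^2.
\]
\end{lemma}

\begin{proof}
\textbf{1. Enlarged cells overlap at most $J$ times.}
Let $D_x=(\operatorname{int}L_x+2A_x)/\sqrt2$, an open convex set. Interior points $z$ of $L_x$ and $z'$ of $L_{x'}$ satisfy $\ip{z-z'}{x-x'}>0$ when $x\ne x'$. Hence the sets $D_x$ within one class are disjoint. By Jensen's inequality,
\begin{equation}\label{eq:overlap}
 \sum_xw_x\log\frac{\gamma(D_x)}{w_x}\le\log\sum_x\gamma(D_x)\le\log J.
\end{equation}

\textbf{2. A lower bound for their measures.}
Fix $x$, and write $F=F_x$ and $P=P_{2A_x}$. Both maps are $1$-Lipschitz gradients of convex functions. Let $\xi,\zeta$ be independent standard Gaussian vectors. Then $Z_1=(\xi+\zeta)/\sqrt2$ and $Z_2=(\xi-\zeta)/\sqrt2$ are also independent and standard. Put
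\[
 \Theta=\frac{F(Z_1)+P(Z_2)}{\sqrt2}\in\overline{D_x},\qquad U=DF(Z_1),\qquad Q=DP(Z_2).
\]
Almost surely $U$ and $Q$ are symmetric, $0\preceq Q\preceq I$, and $0\prec U\preceq I$; the strict inequality comes from \eqref{eq:MA}.

For fixed $\zeta$, the map $\xi\mapsto\Theta$ is monotone and Lipschitz, with derivative $(U+Q)/2$. A monotone map is injective on the set where it has a positive definite derivative. The boundary of $D_x$ is null, so the area formula gives
\[
 \gamma(D_x)\ge\E_\xi\Bigl[e^{(|\xi|^2-|\Theta|^2)/2}\det\frac{U+Q}2\Bigr].
\]
Take logarithms, apply Jensen's inequality, and average over $\zeta$. Substituting for $\log w_x$ from the expectation of \eqref{eq:MA}, we get
\begin{equation}\label{eq:gain}
 \log\frac{\gamma(D_x)}{w_x}\ge\frac{\E|F(Z)|^2-\E|\Theta|^2}2+\E\Bigl[\log\det\frac{U+Q}2-\log\det U\Bigr].
\end{equation}

\textbf{3. The determinant.}
The bracket in \eqref{eq:gain} equals $\log\det\frac12(I+Q^{1/2}U^{-1}Q^{1/2})$. Since $U^{-1}\succeq2I-U$, it is at least $\log\det(M_0+M_1)$, where
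\[
 M_0=\tfrac12(I+Q),\qquad M_1=\tfrac12Q^{1/2}(I-U)Q^{1/2}\succeq0.
\]
We have $M_0+M_1\preceq\frac32I$, so concavity gives $\log\det(M_0+M_1)\ge\log\det M_0+\frac23\tr M_1$. Also $\log\det M_0\ge-\tr(I-Q)$ and $2\tr M_1\ge\tr(I-U)-\tr(I-Q)$. Thus
\begin{equation}\label{eq:det}
 \log\det\frac{U+Q}2-\log\det U\ge\frac13\tr(I-U)-2\tr(I-Q).
\end{equation}

\textbf{4. Averaging over the cells.}
Define
\[
 \kappa_x=\E|Z-P(Z)|^2,\qquad \theta_x=\E\ip Z{Z-P(Z)}=\E\tr(I-Q)\ge0.
\]
Let $\kappa$ and $\theta$ be their averages under $\nu$, and put $\Delta=\Delta(\nu)$. We have
\[
 \E|\Theta|^2=\tfrac12\E|F(Z)|^2+\tfrac12(n-2\theta_x+\kappa_x)+\ip{\E F(Z)}{\E P(Z)}.
\]
Here $|\E F(Z)|^2\le\E|F(Z)-Z|^2$ and $|\E P(Z)|^2\le\kappa_x$. The average of $\E|F(Z)|^2$ is $n$. So the average of $\E|\Theta|^2$ is at most $n+\kappa/2+\sqrt{\Delta\kappa}$. Combining \eqref{eq:trace} with \eqref{eq:overlap}--\eqref{eq:det} gives
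\[
 \log J\ge\frac\Delta6-2\theta-\frac\kappa4-\frac12\sqrt{\Delta\kappa}\ge\frac\Delta{12}-(\kappa+2\theta).
\]
Finally, $\varphi(s)=\E\dist(sZ,2A_x)^2$ is convex in $s$. Hence
\[
 \kappa_x+2\theta_x=\varphi(1)+\varphi'(1)\le\varphi(2)=4\,\E\dist(Z,A_x)^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:curv}]
Assign each atom to a patch that contains it. Apply Lemmas~\ref{lem:patch} and~\ref{lem:minimax} to the atoms of each patch separately. This produces cells $A_x$ with $\E\dist(Z,A_x)\le9\sqrt d$. The Poincar\'e inequality gives $\E\dist(Z,A_x)^2\le81d+1$. Cells from the same system satisfy the monotonicity hypothesis of Lemma~\ref{lem:compare}, and that lemma completes the proof.
\end{proof}

\section{Correctness of the algorithm}\label{sec:correct}

The next lemma shows that the noise lies close to an approximate subgradient of $\Phi$.

\begin{lemma}\label{lem:cert}
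Fix an array $\bx$. With probability at least $1-4/N$ there is $\bG\in\KK$ such that
\[
 \|\bZ-\bG\|\le\sqrt{\Delta(\nu_\bx)}+1,\qquad \ip\bG\bx\ge\Phi(\bx)-2\eta_{k(\bx)}\|\bx\|.
\]
\end{lemma}

\begin{proof}
Use the cells of $\nu_\bx$ to define $G_i=F_{x_i}(Z_i)$. The laws of the $G_i$ average to $\gamma$. Both $\bG$ and $\bZ-\bG$ are nonexpansive functions of $\bZ$. A function of $\bZ$ that is $1$-Lipschitz for $\|\cdot\|$ exceeds its mean by $s$ with probability at most $e^{-Ns^2/2}$.

We have $\E\|\bZ-\bG\|^2=\Delta(\nu_\bx)$, $\E\|\bG\|^2=n$ and $\E\ip\bG\bx=W(\bx)$. Thus each of the inequalities
\[
 \|\bZ-\bG\|\le\sqrt{\Delta(\nu_\bx)}+1,\qquad \|\bG\|\le2\sqrt n,\qquad \ip\bG\bx\ge W(\bx)-\eta_{k(\bx)}\|\bx\|
\]
fails with probability at most $1/N$. By definition $\Phi(\bx)\le W(\bx)+\eta_{k(\bx)}\|\bx\|$. It remains to show that $\bG\in\KK$.

For an array $\bh$, let $\Lambda(\bh)$ be the maximum of $\frac1N\sum_i\ip{G_i}{h_{\pi(i)}}$ over permutations $\pi$. Let $\pi$ be a maximizer and $I$ an independent uniform index. Then $(G_I,h_{\pi(I)})$ is a coupling of $\gamma$ and $\nu_\bh$. Hence $\E\Lambda(\bh)\le W(\bh)$. Moreover $\Lambda(\bh)$ is $\|\bh\|$-Lipschitz in $\bZ$.

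Fix $k$, and put $\ell=nk\log(eN)$. Up to permutation, an array with $k$ distinct rows is constant on $k$ consecutive blocks. There are at most $N^k$ block patterns, each defining a subspace of dimension $nk$. The unit balls of these subspaces have $N^{-1/2}$-nets of total size at most $N^k(3\sqrt N)^{nk}\le e^{2\ell}$. Outside an event of probability $e^{-2\ell}$, all net points satisfy
\[
 \Lambda(\bh)\le W(\bh)+\sqrt{8\ell/N}.
\]
These exceptional probabilities sum over $k$ to less than $1/N$.

When $\|\bG\|\le2\sqrt n$, the function $\Lambda-W$ is $3\sqrt n$-Lipschitz in $\bh$. It is also permutation invariant. So every $\bh$ of norm $1$ with $k$ distinct rows satisfies
\[
 \ip\bG\bh-W(\bh)\le\sqrt{8\ell/N}+3\sqrt{n/N}\le\eta_k.
\]
By homogeneity, $\bG\in\KK$.
\end{proof}

\begin{proposition}\label{prop:oracle}
Fix arrays $\bX$ and $\bx$. With probability at least $1-4/N$,
\begin{equation}\label{eq:oracle}
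 \|\widehat\bX-\bX\|\le\|\bX-\bx\|+\sigma\bigl(\sqrt{\Delta(\nu_\bx)}+1\bigr)+\sqrt{2\sigma\eta_{k(\bx)}\|\bx\|}.
\end{equation}
There is also a number $N_n$, depending only on $n$, such that for $N\ge N_nk(\bx)$,
\begin{equation}\label{eq:oracle0}
 \bigl(\E\|\widehat\bX^0-\bX\|^2\bigr)^{1/2}\le\|\bX-\bx\|+\sigma\bigl(\sqrt{\Delta(\nu_\bx)}+2\bigr).
\end{equation}
\end{proposition}

\begin{proof}
The error $\widehat\bX-\bX=\sigma\bZ-P_{\sigma\KK}(\bX+\sigma\bZ)$ is a nonexpansive function of $\bX$, and the same is true for $\KK_0$. We may therefore assume that $\bX=\bx$.

Write $P_{\sigma\KK}(\bY)=\sigma\bu$, so that the error is $\bh=\sigma(\bZ-\bu)$. For any $\bG\in\KK$, the projection inequality gives $\ip{\bx+\bh}{\bG-\bu}\le0$. Since $\bG-\bu=\bG-\bZ+\bh/\sigma$, it follows that
\begin{equation}\label{eq:basic}
 \|\bh\|^2\le\sigma\|\bh\|\,\|\bZ-\bG\|+\sigma\bigl(\Phi(\bx)-\ip\bG\bx\bigr).
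\end{equation}
Lemma~\ref{lem:cert} now gives \eqref{eq:oracle}.

For Algorithm~2, inequality \eqref{eq:basic} holds with $\KK_0$ and $W$ in place of $\KK$ and $\Phi$. Condition on $\bZ$. For each atom $x$, couple a uniform index $I$ in $\{i:x_i=x\}$ with $Z'\sim\gamma$ so as to minimize $\E|Z_I-Z'|^2$. Call the minimum $\omega(x)$, and set $G=F_x(Z')$. Mixing over $x\sim\nu_\bx$ gives a coupling that attains $W(\bx)$. The array $G_i=\E[G\mid I=i]$ therefore lies in $\KK_0$ and satisfies
\[
 \ip\bG\bx=W(\bx),\qquad \|\bZ-\bG\|\le\sqrt{\Delta(\nu_\bx)}+\Bigl(\sum_xw_x\omega(x)\Bigr)^{1/2}.
\]
Here $\omega(x)$ is the squared Wasserstein distance between $\gamma$ and the empirical measure of $Nw_x$ Gaussian samples. Its mean is at most $2n$, and it is at most $1$ once $Nw_x$ exceeds some $l_n$. The remaining atoms have total weight at most $k(\bx)l_n/N$. Taking $N_n=2nl_n$ gives $\E\sum w_x\omega(x)\le2$, which proves \eqref{eq:oracle0}.
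\end{proof}

\section{Main Results}\label{sec:main}

We combine the curvature estimate of Section~\ref{sec:curv} with the analysis of Section~\ref{sec:correct}, and then compare the outcome with the lower bounds of Section~\ref{sec:epi} and Appendix~\ref{app:hull}.

\subsection{An unknown manifold}

\begin{theorem}\label{thm:main}
Let $\MM$ be a compact subset of the unit ball of $\R^n$, and let $X_1,\dots,X_N\in\MM$. For all $\sigma>0$ and $0<\eps\le1$, with probability at least $1-4/N$, Algorithm~1 satisfies
\[
 \|\widehat\bX-\bX\|\le2\eps+C\sigma\sqrt{H_\eps(\MM)}+5\sqrt\sigma\left(\frac{n\,N_C(\eps,\MM)\log(eN)}N\right)^{1/4}.
\]
In particular, if $\sigma\le1$ and
\begin{equation}\label{eq:samples}
 N\ge n\,\sigma^{-2}N_C(\sigma,\MM)\log(eN),
\end{equation}
then with the same probability
\[
 \frac1N\sum_i|\widehat X_i-X_i|^2\le C\sigma^2H_\sigma(\MM).
\]
Algorithm~2 satisfies this last bound in expectation if $N\ge N_n\,N_C(\sigma,\MM)$. For $\sigma\le1$, the complexity is bounded as follows.
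\begin{enumerate}
\item[(i)] If $\MM$ is a closed $d$-dimensional $C^2$ submanifold of volume $V$ and reach at least $\tau$, then
\[
 H_\sigma(\MM)\le Cd+\log_+\frac V{\omega_d\tau^d},\qquad N_C(\sigma,\MM)\le\frac{C^dV}{\omega_d\min(\sigma,\tau)^d}.
\]
\item[(ii)] If $\MM\in\GG_\beta(d,J)$, then $N_C(\sigma,\MM)\le J(C/\sigma)^d$ and
\[
 H_\sigma(\MM)\le\log J+d\log(12ed)+d(2-\beta)\log(2/\sigma).
\]
For $\beta=2$ one also has $H_\sigma(\MM)\le d+\log J$.
\item[(iii)] Always $H_\sigma(\MM)\le1+\log N_C(\sigma,\MM)$. Under \eqref{eq:mass}, $N_C(\sigma,\MM)\le(2/\sigma)^d/(c_\MM\omega_d)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\MM'$ be a union of patches attaining $H_\eps(\MM)$. Take a smallest $\eps$-net of $\MM$, and move each of its points by at most $\eps$ into $\MM'$. Let $x_i$ be the moved point nearest to $X_i$. Then
\[
 \|\bX-\bx\|\le2\eps,\qquad\|\bx\|\le2,\qquad k(\bx)\le N_C(\eps,\MM).
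\]
Theorem~\ref{thm:curv} gives $\Delta(\nu_\bx)\le CH_\eps(\MM)$. The error bounds follow from Proposition~\ref{prop:oracle}, with $\eps=\sigma$ for the last two.

For (i), we use two standard facts about reach. Near each of its points, $\MM$ is a graph over a tangent ball of radius $c\tau$, with $Dg(0)=0$ and $\|D^2g\|\le C/\tau$, and this graph contains all points of $\MM$ within distance $c\tau$ \cite[Lemma A.2]{FILN}, \cite[Lemma 3.4]{FILNlarge}. Also $N_C(3s,\MM)\le V/(\omega_ds^d)$ for $s\le\tau/4$ \cite[Lemma B.1]{FGLMN}. Hence $C^dV/(\omega_d\tau^d)$ patches of order $2$ cover $\MM$.

Part (ii) follows from Lemma~\ref{lem:smooth} with $h=\sigma/2$, and from the fact that a patch is a $\sqrt2$-Lipschitz image of a ball. For (iii), place a flat one-dimensional patch through each point of a net. Under \eqref{eq:mass}, the size of a $\sigma$-separated set is bounded by adding the masses of disjoint balls.
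\end{proof}

By Remark~\ref{rem:reach}, no nonexpansive method can dispense with the logarithm of the volume in (i), or with the term $d\log(1/\sigma)$ in (iii).

\subsection{The price of convexity}

When the manifold is known, a single penalty on $\R^n$ works at every point and at every noise level.

\begin{theorem}\label{thm:known}
Let $\MM$ be a union of $J$ patches of dimension $d$ and order $2$. There is a closed proper convex function $\phi$ on $\R^n$ such that, for all $x\in\MM$ and $\sigma>0$,
\[
 \sigma^{-2}\,\E|\prox_{\sigma\phi}(x+\sigma Z)-x|^2\le\E\dist(Z,\partial\phi(x))^2\le C(d+\log J).
\]
\end{theorem}

\begin{proof}
Choose increasing finite sets $S_l$ whose union is dense in $\MM$. Since $\dist(Z,L_x)\le|F_x(Z)-Z|$, Theorem~\ref{thm:curv} and Lemma~\ref{lem:minimax} provide $b^l\in\R^{S_l}$ with
\[
 \E\dist(Z,L_x(b^l))^2\le K:=C(d+\log J)\qquad(x\in S_l).
\]
By Jensen's inequality, each cell contains a point of norm at most $\sqrt K$. Hence $b^l$ is $\sqrt K$-Lipschitz. After subtracting constants and passing to a subsequence, $b^l$ converges on $\bigcup S_l$ to a Lipschitz function $b$, which we extend to $\MM$.

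For $x\in\MM$, let $A_x=\{p:b(x')\ge b(x)+\ip p{x'-x}\text{ for all }x'\in\MM\}$. If $x_l\in S_l$ tends to $x$, every limit point of a sequence $p_l\in L_{x_l}(b^l)$ lies in $A_x$. Fatou's lemma gives $\E\dist(Z,A_x)^2\le K$; in particular $A_x$ is nonempty. The function
\[
 \phi(y)=\sup\{b(x)+\ip p{y-x}:x\in\MM,\ p\in A_x\}
\]
equals $b$ on $\MM$, and $A_x\subseteq\partial\phi(x)$. This proves the second inequality. The first is standard \cite{OH}: the map $\prox_{\sigma\phi}$ is nonexpansive, and it sends $x+\sigma p$ to $x$ for every $p\in\partial\phi(x)$.
\end{proof}

For a map $f$, put $R(f,\MM)=\sup_{x\in\MM}\E|f(x+\sigma Z)-x|^2$. Define $R_{\rm all}$, $R_{\rm ne}$ and $R_{\rm cvx}$ as
\[
 \sup_{\MM\in\GG_\beta(d,J)}\ \inf_fR(f,\MM),
\]
where $f$ ranges respectively over measurable maps, nonexpansive maps, and proximal maps of convex functions. The map $f$ may depend on $\MM$ and $\sigma$. Let $R_{\rm hull}$ be the supremum of $R(P_{\conv\MM},\MM)$ over the same class.

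\begin{theorem}\label{thm:price}
Let $1\le\beta\le2$ and $d,J\ge1$. For all sufficiently small $\sigma$, depending on $\beta,d,J$, the following hold.
\begin{enumerate}
\item[(a)] $R_{\rm all}\le C(d+\log J)\sigma^2$.
\item[(b)] If $\beta=2$, then $c(d+\log J)\sigma^2\le R_{\rm ne}\le R_{\rm cvx}\le C(d+\log J)\sigma^2$.
\item[(c)] If $\beta<2$ and $J\ge(Cd)^d$, then
\[
 c\,d(2-\beta)\,\sigma^2\log\frac1\sigma\le R_{\rm ne}\le R_{\rm cvx}\le C\,d(2-\beta)\,\sigma^2\log\frac1\sigma.
\]
\item[(d)] $c_d\,\sigma^{2-d/(d+\beta)}\le R_{\rm hull}\le C_{d,J}\,\sigma^{2-d/(d+\beta)}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (a) is Lemma~\ref{lem:all}, and part (d) is proved in Appendix~\ref{app:hull}.

The upper bound in (b) is Theorem~\ref{thm:known}. For the lower bound, let $l=d+\lfloor\log_2J\rfloor$ and let $X$ be uniform on $\{\pm l^{-1/2}\}^l$. This set is covered by $J$ flat patches. Apply Lemma~\ref{lem:pair} with $X'$ obtained by flipping the $j$th sign, and with $v=w=\operatorname{sign}(X_j)e_j$. This is legitimate for $\sigma<l^{-1/2}$. Summing over $j$ gives $R_{\rm ne}\ge l\sigma^2/e$.

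For the upper bound in (c), apply Theorem~\ref{thm:known} to the union of patches given by Lemma~\ref{lem:smooth} with $h=\sigma/2$. The error $\prox_{\sigma\phi}(x+\sigma Z)-x$ is nonexpansive in $x$, so returning to $\MM$ changes its norm by at most $\sigma/2$.

For the lower bound in (c) we may assume $\beta\ge3/2$, because the classes grow as $\beta$ decreases. In Section~\ref{sec:epi}, take the largest $k$ with $a_k\ge2\sigma$. Then
\[
 k+1\ge\frac{\log(a/2\sigma)}{\beta\log q}\ge\frac{2-\beta}4\log\frac a{2\sigma}.
\]
Lemma~\ref{lem:torus} and Proposition~\ref{prop:epi} complete the proof.
\end{proof}

\subsection{Recovery from linear measurements}

Theorem~\ref{thm:curv} contains no logarithm of the resolution. As a result, convex recovery needs a number of measurements per point that stays bounded as the accuracy improves.

\begin{corollary}
Let $\MM\in\GG_2(d,J)$. Each of the following holds with probability at least $1-2e^{-cm}$.
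\begin{enumerate}
\item[(a)] \emph{(Known manifold.)} Fix $x\in\MM$, and let $A$ be a standard Gaussian matrix with $m\ge C(d+\log J)$ rows. Then $x$ is the unique minimizer of the function $\phi$ of Theorem~\ref{thm:known} on $\{y:Ay=Ax\}$.
\item[(b)] \emph{(Unknown manifold.)} Fix $\bX\in\MM^N$ and $\eps>0$, with $N\ge8$ and $N\ge n\eps^{-2}N_C(\eps,\MM)\log(eN)$. Let $A$ be an $m\times nN$ matrix of independent $\mathcal N(0,1/(mN))$ entries, where $m\ge CN(d+\log J)$. Then every minimizer of $\Phi$ on $\{\bx:|A\bx-A\bX|\le2\eps\}$ is within $9\eps$ of $\bX$ in the norm $\|\cdot\|$.
\end{enumerate}
\end{corollary}

\begin{proof}
We follow the argument of \cite{CRPW}. If $\phi(x+h)\le\phi(x)$, then $\ip ph\le0$ for all $p\in\partial\phi(x)$. Hence $\ip Zh\le|h|\dist(Z,\partial\phi(x))$, and (a) follows from Theorem~\ref{thm:known} and (T3).

For (b), round $\bX$ to an array $\bx$ on a smallest $\eps$-net of $\MM$, so that $\eta_{k(\bx)}\le6\eps$. Consider all $\bh$ with $\Phi(\bx+\bh)\le\Phi(\bx)$ and $\|\bh\|>8\eps$. On the event of Lemma~\ref{lem:cert}, they satisfy $\ip\bG\bh\le12\eps$, and hence
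\[
 \ip\bZ\bh\le\bigl(\sqrt{\Delta(\nu_\bx)}+3\bigr)\|\bh\|.
\]
That event has probability at least $1/2$. By concentration and Theorem~\ref{thm:curv}, the corresponding set of Euclidean unit vectors in $\R^{nN}$ has Gaussian width at most $C\sqrt{N(d+\log J)}$.

By (T3) and concentration, with the stated probability all these $\bh$ satisfy $|A\bh|\ge\|\bh\|/2>4\eps$, and $\bx$ is feasible. A minimizer $\bx+\bh$ then has $\Phi(\bx+\bh)\le\Phi(\bx)$ and $|A\bh|\le4\eps$. It follows that $\|\bh\|\le8\eps$.
\end{proof}

\section{Application to Cryo-Electron Microscopy}

Let $f$ be a $C^1$ density supported in the ball of radius $1/2$ in $\R^3$. Let $\Psi:SO(3)\to\R^n$ send a rotation to the pixelated X-ray image of the rotated density, as in \cite[Section 7]{FGLMN}. It is shown there that if
\begin{equation}\label{eq:norm}
 \|\nabla f\|_{L^2}\le\frac4{\pi\sqrt2},\qquad\|f\|_{L^2}\le\frac1{\sqrt2},
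\end{equation}
then $\Psi$ is $1$-Lipschitz for the Hilbert--Schmidt metric and takes values in the unit ball.

\begin{corollary}
Assume \eqref{eq:norm}, and let $X_i=\Psi(R_i)$ for arbitrary rotations $R_i$. If $\sigma\le1$ and $N\ge Cn\sigma^{-5}\log(eN)$, then with probability at least $1-4/N$, Algorithm~1 satisfies
\[
 \frac1N\sum_i|\widehat X_i-X_i|^2\le C\sigma^2\log(2/\sigma).
\]
Suppose in addition that $\Psi$ is $C^2$, with $|D\Psi\,v|\ge\lambda|v|$ for all tangent vectors $v$ and $\|\nabla^2\Psi\|\le1/\lambda$, where $0<\lambda\le1$. Then the bound $C\sigma^2\log(2/\lambda)$ holds as well.
\end{corollary}

\begin{proof}
The set $\MM=\Psi(SO(3))$ has $N_C(\sigma,\MM)\le C\sigma^{-3}$. So \eqref{eq:samples} holds, and the first bound follows from Theorem~\ref{thm:main}(iii).

For the second, take exponential coordinates $u$ about any rotation, and let $T$ be the range of $D\Psi(0)$. By the inverse function theorem, $u\mapsto P_T(\Psi(u)-\Psi(0))$ is injective on a ball of radius $c\lambda^2$, and its image contains a ball of radius $c\lambda^3$. The first two derivatives of the inverse are bounded by $2/\lambda$ and $C/\lambda^4$. The local image of $\Psi$ is therefore a graph over $T$ with $Dg(0)=0$ and $\|D^2g\|\le C/\lambda^4$. Thus $\Psi$ maps each ball of radius $c\lambda^4$ into a patch of order $2$, and $C\lambda^{-12}$ patches cover $\MM$.
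\end{proof}

The orientations need not be uniform, and $\Psi$ need not be injective. Preferred orientations and symmetric molecules are therefore covered.

\section{Conclusion}

One norm on data arrays denoises every manifold of bounded curvature to the noise level, with a constant governed by its dimension and by the logarithm of its volume in units of the reach. Below two derivatives, nonexpansive methods lose a factor $\log(1/\sigma)$ in the worst case, and this factor is sharp. The polynomial loss in \cite{FGLMN} is thus a feature of the convex hull and not of convexity.

Two limitations remain. First, we obtain polynomial sample size and polynomial running time from different algorithms. We have no efficient implementation of Algorithm~1, and the factor $N_n$ in our bound for Algorithm~2 grows at least exponentially in $n$. Second, we do not claim that the power of $\sigma$ in \eqref{eq:samples} is optimal. It would also be interesting to know whether every finitely supported measure on a real algebraic variety of dimension $d$ and degree $D$ has transport dimension $O(d+\log D)$.

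\appendix

\section{Projection onto the convex hull}\label{app:hull}

We prove Theorem~\ref{thm:price}(d).

\medskip\noindent\textbf{Upper bound.}
Let $0<h\le1$. Cover the base of each patch, of radius $r$, by at most $(3/h)^d$ balls of radius $hr$ centered in it. This gives $m\le J(3/h)^d$ pieces. On each piece the parametrization is an affine map plus a remainder that vanishes at the center and is $2h^{\beta-1}$-Lipschitz. Let $E$ be the linear span of the ranges of these affine maps, so that $\dim E\le m(d+1)$, and put $\Pi=P_{E^\perp}$.

By the Sudakov--Fernique inequality, the supremum of $|\ip Z{\Pi x}|$ over one piece has mean at most $4\sqrt d\,h^\beta$. Markov's inequality and (T4) show that
\[
 A=\bigl\{z:|\ip z{\Pi x}|\le8\sqrt d\,h^\beta\text{ for all }x\in\MM\bigr\}
\]
has Gaussian measure at least $2^{-m}$. By (T2), $\E\dist(Z,A)^2\le2m$.

Let $x\in\MM$ and $v=P_{\conv\MM}(x+\sigma Z)-x$. The projection inequality gives $|v|^2\le\sigma\ip Zv$. Write
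\[
 \ip Zv=\ip{P_EZ}v+\ip{Z-P_AZ}{\Pi v}+\ip{P_AZ}{\Pi v}.
\]
It follows that
\[
 |v|^2\le\sigma|v|\bigl(|P_EZ|+\dist(Z,A)\bigr)+16\sqrt d\,\sigma h^\beta.
\]
Hence $\E|v|^2\le C_{d,J}(\sigma^2h^{-d}+\sigma h^\beta)$. Take $h=\sigma^{1/(d+\beta)}$.

\medskip\noindent\textbf{Lower bound.}
For small $h$, choose $2m$ disjoint balls $B(t_j^\pm,h)$ in the shell $\{1/4\le|t|\le1/2\}\subset\R^d$, with $c_dh^{-d}\le m\le h^{-d}$. Let $\chi$ be a smooth function supported in the unit ball, with $\chi(0)=1$. Define
\[
 g(t)=\delta\sum_{j=1}^m\Bigl[\chi\Bigl(\frac{t-t_j^+}h\Bigr)-\chi\Bigl(\frac{t-t_j^-}h\Bigr)\Bigr]e_j\in\R^m,\qquad\delta=c_dh^\beta.
\]
We have $\|Dg\|\le C_d\delta/h$ and $\|D^2g\|\le C_d\delta/h^2$. So if the constant in $\delta$ is small, the graph $\MM$ of $g$ over $\{|t|\le1/2\}$ is a patch of order $\beta$ in the unit ball of $\R^{d+m}$.

The set $\MM$ contains $\{|t|\le1/4\}\times\{0\}$ and the points $(t_j^\pm,\pm\delta e_j)$. Averaging such a point with $(-t_j^\pm/2,0)$, with weights $1/3$ and $2/3$, shows that $(0,\pm\delta e_j/3)\in\conv\MM$. Hence
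\[
 \conv\MM\supseteq\{|t|\le1/8\}\times\{\|y\|_1\le\delta/6\}.
\]
Take $h=C_d\sigma^{1/(d+\beta)}$ with $C_d$ large enough that $\sigma m\le\delta/24$. Let $x=(t,0)$ with $|t|\le1/16$. For small $\sigma$, Markov's inequality shows that $x+\sigma Z\in\conv\MM$ with probability at least $1/2$. On this event the projection leaves the observation unchanged. Each coordinate of $Z$ has second moment at least $c$ on any event of probability at least $1/2$. The squared error therefore has mean at least $c\sigma^2m\ge c_d\sigma^{2-d/(d+\beta)}$.\qed

\section{Miscellaneous lemmas}

\begin{lemma}\label{lem:smooth}
Let $0<h\le1/2$. A patch of dimension $d$, order $\beta$ and radius $r$ lies within distance $hr$ of a union of at most $(12d)^dh^{-d(2-\beta)}$ patches of dimension $d$ and order $2$.
\end{lemma}

\begin{proof}
Rescale so that $r=1$. For $|t|\le3/2$, let $g_h(t)$ be the average of $g$ over $B(t,h)$. Then $|g_h-g|\le h$ and $\|Dg_h\|\le1$.

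Suppose that $|t-t'|\le h$. The uniform densities on $B(t,h)$ and $B(t',h)$ differ in $L^1$ by at most $2d|t-t'|/h$. On the union of these balls, $Dg$ differs from $Dg(t)$ by at most $4h^{\beta-1}$. Hence $Dg_h$ is $8dh^{\beta-2}$-Lipschitz.

Put $r'=h^{2-\beta}/(4d)\le1/4$. Over any ball of radius $r'$ centered in the unit ball, the graph of $g_h$ is a patch of order $2$. At most $(3/r')^d$ such balls cover the unit ball.
\end{proof}

\begin{lemma}\label{lem:all}
For every $\MM\in\GG_1(d,J)$ and $\sigma>0$, some measurable $f$ has $R(f,\MM)\le C(d+\log J)\sigma^2$.
\end{lemma}

\begin{proof}
Let $Z'$ be an auxiliary standard Gaussian vector. Then $Y'=Y+\sigma Z'$ and $Y''=Y-\sigma Z'$ are independent, with mean $x$ and covariance $2\sigma^2I$. For each patch, project $Y'-x_0$ onto the base ball and lift the result to the graph. This gives $J$ candidates. The candidate $y_*$ from a patch containing $x$ satisfies $\E|y_*-x|^2\le4d\sigma^2$.

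Let $\widehat y$ be the candidate nearest to $Y''$. Then
\[
 |\widehat y-x|^2-|y_*-x|^2\le2\ip{Y''-x}{\widehat y-y_*}\le2\xi\bigl(|\widehat y-x|+|y_*-x|\bigr),
\]
where, given $Y'$, the variable $\xi$ is the largest absolute value of at most $J$ centered Gaussians of variance $2\sigma^2$. Thus $|\widehat y-x|\le|y_*-x|+2\xi$, and $\E\xi^2\le C\sigma^2\log(eJ)$. Take $f(Y)=\E[\widehat y\mid Y]$.
\end{proof}

\end{document}
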